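# Exp3 Does Not Starve: Optimal Model Selection without Forced Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit model selection, a master algorithm decides in each round which of $n$ base learners gets to act. Exp3 is usually considered unfit for this role: it is thought to starve slow learners, and mixing in uniform exploration leads to bounds of order $T^{2/3}$. We prove that in stochastic problems Exp3 needs no such repair, even when an adaptive adversary chooses the contexts. Suppose the mean losses are at least $1/4$, which an affine change of the losses ensures, and one base has regret $c\sqrt T$. Then Exp3, with unbiased loss estimates and no mixing, has expected regret $\tilde O(c^2\sqrt{nT})$ when $c$ is unknown and $\tilde O(c\sqrt{nT})$ when $c$ is known. Optimistic bases are used unchanged, and arbitrary bases are run in logarithmically many copies. Varying the learning rate traces the optimal trade-off among all masters, up to logarithmic factors. The guarantee fails for adversarial losses. At the standard learning rate, it also fails for every Tsallis regularizer strictly between the entropy and the log-barrier. As an application, we remove forced exploration from the AdaLinUCB algorithm of Jin, Jang and Cesa-Bianchi and improve its regret bound, answering a question of theirs.

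## 1 Introduction

A bandit algorithm depends on choices made before it starts, such as a feature set, a model class, or a confidence radius. Model selection postpones these choices. One creates a *base* algorithm for each of $n$ candidates, and a *master* decides which base acts in each of $T$ rounds. The obvious master is Exp3 [4], with the bases as arms. Its regret bound, however, only compares the master with what the bases do during the run. A base that is rarely called does not learn, so it keeps looking bad and is called even more rarely. This is known as *starvation*.

Starvation has shaped the design of masters. Maillard and Munos [18] countered it with uniform exploration and obtained regret $T^{2/3}$ from bases with regret $\sqrt T$. Agarwal et al. [3] argued that exponential weights become too small to do better. They reached $\sqrt T$ with Corral, which combines a log-barrier regularizer with increasing learning rates. For stochastic problems, Pacchiano et al. [22] again obtained $T^{2/3}$ with an exponential weights master and $\sqrt T$ with Corral.

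Jin, Jang and Cesa-Bianchi [14] met the same obstacle when they used Exp3 to choose the confidence radius of a linear bandit algorithm. Their algorithm, AdaLinUCB, overrides Exp3 with probability $q$ and plays the largest radius. Its regret bound diverges as $q\to0$. Yet their experiments set $q=0$, and this version performed best. They asked for a bound that accounts for this performance. We show that forced exploration is indeed unnecessary, for a reason that applies to stochastic model selection in general.

**Main contributions.** Our results are as follows; proofs are given in the appendix.

- The regret of Exp3 contains a negative term that grows when a base is rarely called (Theorem 1). Earlier masters were designed specifically to produce such a term.
- Exp3 therefore attains the rates of Corral in stochastic problems with adaptively chosen contexts. The bases need neither importance weighting nor smoothing, and the master needs no candidate regret bounds (Corollaries 1 and 2).
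- For an $S$-sparse linear bandit in dimension $d$, with $S$ unknown, AdaLinUCB with $q=0$ has regret $\tilde O(\max\{C,S/C\}\sqrt{dT})$ for any chosen $C\ge1$. The bound in [14] has $\sqrt{Sd}$ in place of $S$. The algorithm also adapts to the smallest radius that happens to work on the instance (Theorem 2).
- No master has a better trade-off, up to one logarithmic factor (Theorem 3). The guarantee fails for Tsallis regularizers (Theorem 4) and for adversarial losses (Theorem 5).

**Technical challenges.** Let $p_t$ be the probability of a good base and $\eta$ the learning rate. The usual analysis of Exp3 follows $\log p_t$. Because the loss estimates are unbiased, this quantity gives no credit to a base for being rarely called. But the estimate for such a base is zero in almost every round and huge in the few others. We follow $Lp_t^{1/L}$ instead, with $L\approx\log T$, which discounts the huge values. Its drift is essentially the drift that $\log p_t$ would have if losses were divided by $p_t+\eta/L$ rather than by $p_t$. Thus the implicit exploration bias of [15, 21] appears in the analysis, although it is absent from the algorithm.

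The huge values do occur, however. One unlucky draw can make $p_t$ exponentially small in a power of $T$, where the new potential is flat. In that region the estimated loss of the base is frozen while those of the other bases keep growing. The recovery time is therefore proportional to the depth of the fall, and the expected depth created in one round is at most $\eta$. We use a second potential, the depth capped by the remaining time, to charge each long absence to the rounds that may have caused it.

*Table 1. Comparison of masters. In the first four rows, one base has regret $c\sqrt T$ with $c\ge1$ unknown. Logarithmic factors and the dependence on $n$ are omitted.*

| Master | Contexts | Treatment of the bases | Regret |
|---|---|---|---|
| Exp3.P [22] | i.i.d. | smoothed | $cT^{2/3}$ |
| Corral [3] (also allows adversarial losses) | adaptive | importance weighted | $c^2\sqrt T$ |
| Stochastic Corral [22] | i.i.d. | smoothed | $c^2\sqrt T$ |
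| **Exp3, this paper** | adaptive | unchanged or copied | $c^2\sqrt T$ |
| AdaLinUCB, $q=C^2/d$ [14] | adaptive | confidence radii | $\max\{C,\sqrt{Sd}/C\}\sqrt{dT}$ |
| **AdaLinUCB, $q=0$, this paper** | adaptive | confidence radii | $\max\{C,S/C\}\sqrt{dT}$ |

### 1.1 Additional related work

**Model selection.** The idea of cancelling the regret of a starved base with a negative term is due to Agarwal et al. [3]. Later work creates this term by adding an explicit bias to the losses, with a Tsallis regularizer [11, 19] or with exponential weights [17]. Theorem 1 shows that Exp3 has it without any bias. Regret balancing [8, 9] is a different approach; it relies on stationary contexts or on the structure of linear bandits. Trade-offs like Theorem 3 appear in [16, 19, 22], and our proof follows their two-instance argument.

**Dynamics of importance weighting.** Chung et al. [7] showed that shifting the rewards determines whether policy gradient methods commit prematurely to an action. The lower bound on the mean losses plays a related role here. Zhan et al. [23] use a Lyapunov function to study best-arm identification by Tsallis-INF [24] when the arms are fixed.

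**Parameter tuning.** Ding et al. [10] tune the confidence radius with an Exp3 master and prove a general bound of $\tilde O(T^{2/3})$ for i.i.d. action sets. A similar master selects the degree of optimism in deep reinforcement learning [20]. Ben Yahmed et al. [5] show that small fixed radii suffice on smooth, strongly convex action sets. Jin [13] obtains near-minimax rates for finite adaptive action sets with a biased master over exponentially many experts. We assume nothing about the shape or size of the action sets.

## 2 Problem definition

There are $n$ bases and $T$ rounds, with $2\le n\le T$. Round $t$ proceeds as follows.

1. The environment chooses a context, possibly depending on the whole past.
2. The master draws an index $I_t\in[n]$ from a distribution $P_t$, computed from its past indices and losses.
3. Base $I_t$ acts, and the master observes the resulting loss $\ell_t\in[0,1]$.

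The bases may share data or keep it separate. Let $\mathcal F_t$ contain everything determined before $I_t$ is drawn, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The mean loss of base $j$ is $\mu_{t,j}=\mathbb E_t[\ell_t\mid I_t=j]$. We compare with an $\mathcal F_t$-measurable benchmark $\mu_t^*$ such that

$$
\tfrac14\le\mu_t^*\le\min_{j\in[n]}\mu_{t,j}. \tag{1}
$$

The second inequality is what we mean by a *stochastic* problem. It holds when $\mu_t^*$ is the mean loss of the best action for the current context, or of the optimal policy in an episodic Markov decision process. The first inequality can be arranged by feeding the master $(1+3\ell_t)/4$ in place of $\ell_t$. This step matters because Exp3 is not invariant under shifts of the losses.

The *gap* of base $j$ is $g_{t,j}=\mu_{t,j}-\mu_t^*$. The regret of the master and the *learning cost* of base $j$ are

$$
R_T=\sum_{t=1}^T g_{t,I_t},\qquad D_j=\mathbb E\sum_{t=1}^T\mathbb 1\{I_t=j\}\,g_{t,j}^2 .
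$$

The learning cost counts only the rounds in which $j$ is called. Analyses of optimistic algorithms typically bound this sum of squares and then deduce regret $\sqrt{D_jT}$ by Cauchy–Schwarz. The notation $\tilde O$ hides logarithmic factors.

### 2.1 Confidence radii as base algorithms

In a linear bandit, the context is a compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$. Playing $A_t\in\mathcal A_t$ yields the reward $X_t=\langle A_t,\theta_*\rangle+\varepsilon_t$. Here $\|\theta_*\|_2\le1$, and $\varepsilon_t\in[-1,1]$ has conditional mean zero. Let $A_t^*$ be an optimal action and $V_t=I+\sum_{s\le t}A_sA_s^\top$. Given an estimate $\hat\theta_{t-1}$ and squared radii $\alpha_1,\dots,\alpha_n$, base $j$ proposes

$$
A_t^j\in\arg\max_{a\in\mathcal A_t}\Big(\langle a,\hat\theta_{t-1}\rangle+\sqrt{\alpha_j}\,\|a\|_{V_{t-1}^{-1}}\Big).
$$

As in [14], the master receives $\ell_t=(2-X_t)/4$. Then (1) holds with $\mu_t^*=(2-\langle A_t^*,\theta_*\rangle)/4$, and no further shift is needed. The linear bandit regret is

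$$
R_T^{\rm lin}=\sum_{t=1}^T\langle A_t^*-A_t,\theta_*\rangle=4R_T .
$$

For sparse problems we use the following result, which rests on [2, 12].

**Lemma 1** ([14, Lemmas 1–3]). *Let $\hat\theta_t$ be the ridge regression estimate fitted to the predictions of the SeqSEW forecaster. Let $\alpha_j=2^j\log T$ for $j\le n$, with a suitable $n=\Theta(\log d)$. If $\theta_*$ has $S\ge1$ nonzero coordinates, there is an index $o\in[n]$ with $\alpha_o=O(S\log T)$ such that, however the actions are chosen,*

$$
\mathbb P\Big(\|\hat\theta_{t-1}-\theta_*\|_{V_{t-1}}^2\le\alpha_o\ \text{ for all }t\in[T]\Big)\ge1-\frac1T .
$$

## 3 An exponential weights master

Our master is the standard loss-based form of Exp3 [6].

> **Algorithm 1: Exp3**
>
> **Input:** a prior $\pi$ on $[n]$ with positive entries, and learning rates $2\ge\eta_1\ge\dots\ge\eta_T>0$.
>
> **Initialization:** $\hat L_{0,j}=0$ for all $j$.
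>
> For $t=1,\dots,T$:
> 1. Set $P_{t,j}\propto\pi_j\exp(-\eta_t\hat L_{t-1,j})$.
> 2. Draw $I_t\sim P_t$, let base $I_t$ act, and observe $\ell_t$.
> 3. Set $\hat\ell_{t,j}=\ell_t\mathbb 1\{I_t=j\}/P_{t,j}$ and $\hat L_{t,j}=\hat L_{t-1,j}+\hat\ell_{t,j}$.

We write $\mathrm{Exp3}(\eta)$ when the prior is uniform and all learning rates equal $\eta$. Given a base $i$, the analysis uses the quantities

$$
L=\log\frac{16T}{\pi_i\eta_T},\qquad b=\log\frac1{\pi_i}\cdot\log\frac{\eta_1}{\eta_T},\qquad\gamma_t=\frac{\eta_t}{16L}.
$$

For $\mathrm{Exp3}(\eta)$ we have $L=\log(16nT/\eta)$ and $b=0$, and $\gamma_t=\gamma$ is constant.

**Theorem 1.** *Under (1), for every $i\in[n]$, Algorithm 1 satisfies*

$$
\frac1{12800}\,\mathbb E\sum_{t=1}^T\eta_t\,g_{t,I_t}\le L+2b+2n\sum_{t=1}^T\eta_t^2+\mathbb E\sum_{t=1}^T\eta_t\mathbb 1\{P_{t,i}\ge\gamma_t\}\Big(g_{t,i}-\frac{\gamma_t}{100P_{t,i}}\Big).
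$$

The gaps of base $i$ are not charged at all when its probability is below $\gamma_t$. In the other rounds they are offset by a term inversely proportional to that probability.

**Bases with small learning cost.** Completing the square removes the probabilities from the bound.

**Corollary 1.** *Under (1), for every $i\in[n]$, Algorithm 1 satisfies*

$$
\mathbb E[R_T]=O\bigg(\frac1{\eta_T}\Big(b+n\sum_{t=1}^T\eta_t^2+L(1+D_i)\Big)\bigg).
$$

*In particular, $\mathrm{Exp3}(\eta)$ satisfies*

$$
\mathbb E[R_T]=O\Big(\eta nT+\frac L\eta\big(1+\min_iD_i\big)\Big). \tag{2}
$$

The textbook rate $\eta=\sqrt{(\log n)/(nT)}$ gives $\tilde O\big((1+D_i)\sqrt{nT}\big)$, and so does its anytime version. If a bound $D\ge\max\{1,D_i\}$ is known, the rate $\eta=\min\{1,\sqrt{D/(nT)}\}$ gives $\tilde O(\sqrt{nDT})$.

**Arbitrary bases.** A base can have small regret and a large learning cost, for example if it explores in bursts. We handle such bases by running several copies of each. When $I_t=j$ and $2^k\gamma\le P_{t,j}<2^{k+1}\gamma$ for an integer $k\ge0$, copy $k$ of base $j$ acts and receives its ordinary feedback. One more copy serves the rounds with $P_{t,j}<\gamma$. This is a variant of the doubling trick in [3]. It uses $O(L)$ copies per base and leaves the master unchanged.

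Let $c\ge1$ and $a\in[1/2,1)$. We call a base *$(c,a)$-bounded* if, for each of its copies, the expected sum of the gaps over the calls to that copy is at most $c(\mathbb E N)^a+1$, where $N$ is the number of those calls.

By Jensen's inequality, it suffices that with probability $1-1/T$ the base has regret at most $cN^a$ after $N$ calls, for all $N\le T$, against adaptive contexts. When contexts are i.i.d., each copy also sees i.i.d. contexts, so a guarantee for that case is enough.

**Corollary 2.** *Assume (1) and that some base is $(c,a)$-bounded. Then $\mathrm{Exp3}(\eta)$, run over the copied bases, satisfies*

$$
\mathbb E[R_T]=O\Big(\eta nT+\frac L\eta+(cL)^{1/a}\,T\,(\eta T)^{-(1-a)/a}\Big).
$$

*For $\eta=n^{-a}T^{a-1}$ the expected regret is $\tilde O(c^{1/a}n^{1-a}T^a)$. For $\eta=\min\{1,cn^{-a}T^{a-1}\}$ it is $\tilde O(cn^{1-a}T^a)$.*

The dependence on $c$ and $T$ is the one proved for Stochastic Corral with i.i.d. contexts in [22]. The bound for Exp3.P in that paper has order $T^{1/(2-a)}$.

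**Remark.** For $a=1/2$, Corral with learning rate $\eta'$ has regret $\tilde O(n/\eta'+\eta'T+c^2\eta'T)$ [3]. Substituting $\eta'=1/(\eta T)$ gives the bound of Corollary 2 term by term. In these bounds, it is a *larger* learning rate that makes Exp3 more patient with slow learners.

## 4 Tuning the confidence radius in stochastic linear bandits

AdaLinUCB with $q=0$ is exactly $\mathrm{Exp3}(\eta)$ run over the bases of Section 2.1, with shared data and no copies.

We say that radius $j$ *fails* in round $t$ if

$$
|\langle a,\hat\theta_{t-1}-\theta_*\rangle|>\sqrt{\alpha_j}\,\|a\|_{V_{t-1}^{-1}}\quad\text{for some }a\in\{A_t^j,A_t^*\}.
$$

Let $F_j$ be the expected number of rounds in which radius $j$ is drawn and fails. Only two directions matter in each round, so $F_j$ can be small even if the confidence ellipsoid does not contain $\theta_*$.

**Theorem 2.** *For any estimator and any adaptive adversary, AdaLinUCB with $q=0$ and $\eta\le2$ satisfies, for every $j\in[n]$,*

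$$
\mathbb E[R_T^{\rm lin}]=O\Big(\eta nT+\frac L\eta\big(1+F_j+\alpha_jd\log T\big)\Big) \tag{3}
$$

*and*

$$
\mathbb E[R_T^{\rm lin}]\le\mathbb E\sum_{t=1}^T\langle A_t^*-A_t^j,\theta_*\rangle+\frac{4\log n}\eta+2\eta nT. \tag{4}
$$

Inequality (4) is the classical Exp3 bound, with no overhead from forced exploration. Inequality (3) is new and rules out starvation.

**Corollary 3.** *Use the estimator and radii of Lemma 1. For any $C\ge1$, AdaLinUCB with $q=0$ and $\eta=\min\{1,C\sqrt{d/T}\}$ satisfies*

$$
\mathbb E[R_T^{\rm lin}]=\tilde O\big(\max\{C,S/C\}\sqrt{dT}\big)
$$

*simultaneously for all sparsity levels $S$.*

This equals the worst-case bound of SparseLinUCB, the main algorithm of [14], whose distribution over radii is fixed in advance. For constant $S$ and $C=1$ it is $\tilde O(\sqrt{dT})$. The earlier bound for AdaLinUCB is at least $d^{3/4}\sqrt T$ for every $q$.

Theorem 2 also applies to ordinary ridge regression, which is efficient. Suppose $n=O(\log d)$ and some radius with $\alpha_j=\tilde O(1)$ has $F_j=\tilde O(d)$ on the instance at hand. Then the choice $\eta=\min\{1,\sqrt{d/T}\}$ gives regret $\tilde O(\sqrt{dT})$, compared with the bound $\tilde O(d\sqrt T)$ for OFUL [1].

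The experiments in [14] use nonuniform priors and the rates $\eta_t=2\sqrt{(\log n)/(nt)}$. Corollary 1 covers that master too.

## 5 Model selection lower bounds

In this section, an *instance* is any process of losses and benchmarks as in Section 2. We first show that the trade-off in (2) is essentially the best possible.

**Theorem 3.** *Suppose a master has $\mathbb E[R_T]\le B$ on every instance satisfying (1) in which some base always has zero gap. Then for every $D>0$ there is an instance satisfying (1), with $\min_iD_i\le D$, on which*

$$
\mathbb E[R_T]\ge\min\Big\{\frac T8,\ \frac{(n-1)DT}{16B}\Big\}.
$$

For $\eta\ge\sqrt{(\log n)/(nT)}$, the classical bound for $\mathrm{Exp3}(\eta)$ gives $B=\frac32\eta nT$. Every master with this guarantee has worst-case regret $\Omega(\min\{T,D/\eta\})$. For $D\ge1$, this matches the second term of (2) up to the factor $L$, unless both exceed $T$.

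**Other regularizers.** One might expect polynomial weights to starve a base less than exponential weights do. For $\beta\in(0,1)$, the $\beta$-Tsallis master uses the same estimates as Exp3 and plays

$$
P_t=\arg\min_P\Big\{\eta\langle P,\hat L_{t-1}\rangle-\frac1{\beta(1-\beta)}\sum_jP_j^\beta\Big\},
$$

where $P$ ranges over distributions on $[n]$. The limit $\beta\to1$ is Exp3, and the limit $\beta\to0$ is the log-barrier.

**Theorem 4.** *Fix $\beta\in(0,1)$ and $c_0>0$, and let $n=2$ and $\eta=c_0/\sqrt T$. For all large $T$ there is an instance satisfying (1), with $D_1\le1$, on which the $\beta$-Tsallis master has*

$$
\mathbb E[R_T]=\Omega\Big(T^{\frac1{1+|1-2\beta|}}\big/\log^2T\Big).
$$

The exponent exceeds $1/2$ throughout the interior of the family. The choice $\beta=1/2$, which is minimax optimal for ordinary bandits, has almost linear regret as a master.

**Adversarial losses.** When losses are adversarial, a base may beat the benchmark in some rounds. In that setting the pessimism of [3] about Exp3 is justified.

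**Theorem 5.** *Let $n=2$ and $\eta=1/\sqrt T$, and weaken (1) to $\frac14\le\mu_t^*\le\mu_{t,1}$. For all large $T$ there is an instance with losses in $[\frac14,\frac34]$ and $D_1\le1$ on which $\mathrm{Exp3}(\eta)$ has $\mathbb E[R_T]=\Omega(T^{3/4}/\sqrt{\log T})$.*

## 6 Limitations and open problems

Our bounds hold in expectation, and the constants are large and not optimized. They concern the loss-based form of Exp3 with mean losses bounded away from zero; we make no claim about the reward-based form. The lower bounds use abstract instances rather than linear bandits. Corollary 3 improves the analysis of AdaLinUCB, but it does not improve the worst-case rate of SparseLinUCB.

Three questions remain open.

1. Is the factor $L$ in (2) necessary for Exp3?
2. Which high-probability bounds does Exp3 satisfy as a master? Our proof allows rare, very long absences of the good base.
3. Does AdaLinUCB with $q=0$ have logarithmic regret on a fixed action set with a positive gap?

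## A Notation

We fix a base $i$ and set $\eta_{T+1}=\eta_T$.

| Symbol | Description |
|---|---|
| $p_t=P_{t,i}$, $\ y_t=\log(1/p_t)$ | probability of base $i$ and its depth |
| $r_t=\sum_jP_{t,j}g_{t,j}\in[0,1]$ | expected regret in round $t$ |
| $\bar\mu_t=\mu_t^*+r_t$ | mean loss of the master |
| $J_t=\eta_t\hat\ell_{t,i}$ | increase in depth from drawing $i$ |
| $z_t=-\log\sum_jP_{t,j}e^{-\eta_t\hat\ell_{t,j}}$ | decrease in depth from normalization |
| $b_t=(1-\eta_{t+1}/\eta_t)\log(1/\pi_i)$ | cost of changing the learning rate |
| $M_t=\sum_{s=t}^T\eta_s$ | remaining time, with $M_{T+1}=0$ |
| $\Phi_t=Le^{-y_t/L}$ | first potential |
| $H_t=\min\{(y_t-3L)_+,M_t\}$ | second potential |

The definitions give $L>2\ge\eta_t$, $\ y_1\le L$, and $e^{-L}\le1/(8T)$. Since $1-x\le\log(1/x)$, we also have $\sum_tb_t\le b$. Finally,

$$
p_t\ge\gamma_t\quad\Longrightarrow\quad y_t\le\log\frac{16}{\eta_t}+\log L\le2L. \tag{5}
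$$

## B Analysis of Exp3

### Proof of Theorem 1

The proof uses Lemmas 3 and 4 from Appendix E. Define

$$
\Psi_t=\Phi_t-\frac{H_t}{1600},\qquad W_t=\mathbb E_t[\Psi_{t+1}-\Psi_t]+2n\eta_t^2+2b_t .
$$

We claim that in every round

$$
W_t\ge\frac{\eta_tr_t}{12800}-\eta_t\mathbb 1\{p_t\ge\gamma_t\}\Big(g_{t,i}-\frac{\gamma_t}{100p_t}\Big). \tag{6}
$$

The terms $2n\eta_t^2+2b_t$ in $W_t$ absorb the corresponding error terms of both lemmas. There are three cases.

**Case 1: $p_t\ge\gamma_t$.** Lemmas 3(a) and 4(b) give

$$
W_t\ge\eta_t\Big(\frac{r_t}8-g_{t,i}+\frac{\gamma_t}{50p_t}\Big)-\frac{16\eta_t\gamma_t}{1600p_t}=\eta_t\Big(\frac{r_t}8-g_{t,i}+\frac{\gamma_t}{100p_t}\Big).
$$

**Case 2: $p_t<\gamma_t$ and $y_t\le4L$.** Lemmas 3(b) and 4(a) give

$$
W_t\ge\eta_t\Big(\frac{e^{-4}}8-\frac1{1600}\Big)\ge\frac{\eta_t}{1600}.
$$

**Case 3: $p_t<\gamma_t$ and $y_t>4L$.** Lemmas 3(b) and 4(c) give

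$$
W_t\ge\frac1{1600}\cdot\frac{\eta_t}8=\frac{\eta_t}{12800}.
$$

Because $0\le r_t\le1$, each case implies (6).

We have $0\le\Phi_t\le L$, $\ H_t\ge0$, and $H_1=0$. Hence $\Psi_{T+1}-\Psi_1\le L$, and

$$
\mathbb E\sum_tW_t\le L+2n\sum_t\eta_t^2+2b .
$$

Summing (6) and using $\mathbb E_t[g_{t,I_t}]=r_t$ completes the proof. ∎

### Proof of Corollary 1

For $x>0$ we have $g-x\le g^2/(4x)$. Taking $x=\gamma_t/(100p_t)$ gives

$$
\eta_t\mathbb 1\{p_t\ge\gamma_t\}\Big(g_{t,i}-\frac{\gamma_t}{100p_t}\Big)\le\frac{25\eta_t}{\gamma_t}\,p_tg_{t,i}^2=400L\,p_tg_{t,i}^2 .
$$

Moreover, $\mathbb E\sum_tp_tg_{t,i}^2=D_i$. Since the gaps are nonnegative, $\sum_t\eta_tg_{t,I_t}\ge\eta_TR_T$. The result follows from Theorem 1. ∎

### Proof of Corollary 2

Let base $i$ be $(c,a)$-bounded. The copy that would act in round $t$ is determined by $\mathcal F_t$. The copies together therefore form a single base, to which Theorem 1 applies.

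Put $q_k=2^k\gamma$ and $\mathcal T_k=\{t:q_k\le p_t<2q_k\}$. Then

$$
\mathbb E[R_T]\le12800\Big(\frac L\eta+2\eta nT+\sum_{k\ge0:\,q_k\le1}U_k\Big),\qquad U_k=\mathbb E\sum_{t\in\mathcal T_k}\Big(g_{t,i}-\frac\gamma{100p_t}\Big).
$$

**Bounding $U_k$.** The expected number of calls to copy $k$ is $m_k=\mathbb E\sum_{t\in\mathcal T_k}p_t\le2q_kT$. Boundedness says that $\mathbb E\sum_{t\in\mathcal T_k}p_tg_{t,i}\le cm_k^a+1$.

For $t\in\mathcal T_k$ we have $g_{t,i}\le p_tg_{t,i}/q_k$ and $1/p_t\ge p_t/(4q_k^2)$. Thus

$$
U_k\le\frac{cm_k^a+1}{q_k}-\frac\gamma{400}\cdot\frac{m_k}{q_k^2}.
$$

With $x=m_k/q_k^2$,

$$
\frac{m_k^a}{q_k}=x^{1-a}\Big(\frac{m_k}{q_k}\Big)^{2a-1}\le x^{1-a}(2T)^{2a-1}.
$$

For $u,v>0$, the expression $ux^{1-a}-vx$ is positive only when $x<(u/v)^{1/a}$. It is therefore at most $u^{1/a}v^{-(1-a)/a}$. Taking $u=c(2T)^{2a-1}$ and $v=\gamma/400$ gives

$$
U_k\le\frac1{q_k}+O\Big(c^{1/a}\,T\,(\gamma T)^{-(1-a)/a}\Big).
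$$

**Summing over the copies.** There are $O(L)$ values of $k$, by (5), and $\sum_k1/q_k\le2/\gamma$. Substituting $\gamma=\eta/(16L)$ proves the first bound. The two tuned bounds follow by substitution, using $n\le T$. If $cn^{-a}T^{a-1}>1$, the second tuned bound exceeds $T$ and is trivial. ∎

## C Analysis of AdaLinUCB

### Proof of Theorem 2

If radius $j$ does not fail in round $t$, the definition of $A_t^j$ gives

$$
\begin{aligned}
\langle A_t^*,\theta_*\rangle
&\le\langle A_t^*,\hat\theta_{t-1}\rangle+\sqrt{\alpha_j}\|A_t^*\|_{V_{t-1}^{-1}}\\
&\le\langle A_t^j,\hat\theta_{t-1}\rangle+\sqrt{\alpha_j}\|A_t^j\|_{V_{t-1}^{-1}}\\
&\le\langle A_t^j,\theta_*\rangle+2\sqrt{\alpha_j}\|A_t^j\|_{V_{t-1}^{-1}} .
\end{aligned}
$$

Since $g_{t,j}=\langle A_t^*-A_t^j,\theta_*\rangle/4$, it follows that $g_{t,j}^2\le\frac{\alpha_j}4\|A_t^j\|_{V_{t-1}^{-1}}^2$. In every round we also have $g_{t,j}^2\le1/4$.

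When $I_t=j$, the action played is $A_t^j$. Lemma 5 therefore yields

$$
D_j\le\frac{F_j}4+\frac{\alpha_j}4\,\mathbb E\sum_{t=1}^T\|A_t\|_{V_{t-1}^{-1}}^2\le\frac{F_j}4+\frac{\alpha_jd}2\log\Big(1+\frac Td\Big).
$$

Now (3) follows from (2). Inequality (4) is (9) in Lemma 2, multiplied by four. ∎

### Proof of Corollary 3

If $C\sqrt{d/T}>1$, the claimed bound exceeds $T$ and is trivial. Otherwise, let $o$ be the index from Lemma 1. On the event in that lemma, Cauchy–Schwarz shows that radius $o$ never fails. Hence $F_o\le1$.

Applying (3) with $j=o$ and $n=\Theta(\log d)$ gives

$$
\mathbb E[R_T^{\rm lin}]=\tilde O\Big(\eta T+\frac{Sd}\eta\Big)=\tilde O\Big(\Big(C+\frac SC\Big)\sqrt{dT}\Big).\qquad∎
$$

## D Analysis of the lower bounds

### Proof of Theorem 3

Set

$$
\Delta=\min\Big\{\frac14,\frac{(n-1)D}{8B}\Big\},\qquad m=\Big\lfloor\frac{2B}{(n-1)\Delta}\Big\rfloor .
$$

In the first instance, base 1 has loss $\mu_t^*=1/2$ and all other bases have loss $1/2+\Delta$. The expected regret is at most $B$, so some base $i\ne1$ is called at most $B/((n-1)\Delta)$ times in expectation. By Markov's inequality, it is called at most $m$ times with probability at least $1/2$.

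In the second instance, the loss of base $i$ drops to $1/2-\Delta$ after its first $m$ calls, and $\mu_t^*=1/2-\Delta$. All other losses are unchanged. Condition (1) holds, and

$$
D_i\le4m\Delta^2\le\frac{8B\Delta}{n-1}\le D .
$$

The master receives the same observations in both instances until call $m+1$ to base $i$. So in the second instance too, that call never occurs with probability at least $1/2$. On this event every round costs at least $\Delta$. Hence $\mathbb E[R_T]\ge\Delta T/2$. ∎

### Proof of Theorem 4

Constants in this proof may depend on $\beta$ and $c_0$. Write $p_t=P_{t,1}$. For a large constant $K$, set

$$
\nu=|1-2\beta|,\qquad\Lambda=K\log T,\qquad\rho=(\Lambda\eta)^{2/(1+\nu)} .
$$

Then $\rho\to0$, and $\rho\ge1/T$ for large $T$.

Let $\Delta_t=\frac14\min\{1,\sqrt{\rho/p_t}\}$. Base 1 has loss $\frac14+2\Delta_t$, base 2 has loss $\frac14+\Delta_t$, and $\mu_t^*=\frac14$. Then (1) holds and $D_1\le\rho T/4$. We first show that this instance has regret $\Omega(T)$.

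**The drift of $p_t$.** Let $x_t=\eta(\hat L_{t-1,1}-\hat L_{t-1,2})$. The optimality condition for $P_t$ is

$$
x_t=\frac{p_t^{\beta-1}-(1-p_t)^{\beta-1}}{1-\beta}.
$$

Hence $p_t=\phi(x_t)$ for a decreasing function $\phi$ satisfying

$$
\phi'=-h(\phi),\qquad h(p)=\frac1{p^{\beta-2}+(1-p)^{\beta-2}}\le p^{2-\beta}\le p .
$$

Differentiating again,

$$
\phi''=(2-\beta)\,h(\phi)^3\big(\phi^{\beta-3}-(1-\phi)^{\beta-3}\big)\le2\phi^{3-2\beta}.
$$

Suppose $p=p_t\le3/4$. Then $h(p)\ge p^{2-\beta}/17$. The increment of $x_t$ has mean $\eta\Delta_t$ and takes one of two forms.

- With probability $p$, it lies in $[0,\eta/p]$. Along this step $\phi\le p$, so $\phi''\le2p^{3-2\beta}$.
- With probability $1-p$, it lies in $[-\eta/(1-p),0]$. Along this step $\phi\le e^{4\eta}p\le2p$, so $\phi''\le16p^{3-2\beta}$.

Taylor's theorem gives

$$
\mathbb E_t[p_{t+1}-p_t]\le-\frac{\eta\Delta_t}{17}p^{2-\beta}+33\eta^2p^{2-2\beta}.
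$$

Let $m=\max\{\rho,\rho^{2-2\beta}\}=\rho^{3/2-\beta-\nu/2}$, which tends to zero. For $p<\rho$, the drift is at most $33\eta^2m$.

For $\rho\le p\le3/4$, put $s=p^{1/2-\beta}\in[\rho^{\nu/2},\rho^{-\nu/2}]$. Since $\sqrt\rho=\Lambda\eta\rho^{-\nu/2}$, for large $T$ we obtain

$$
\mathbb E_t[p_{t+1}-p_t]\le\eta^2ps\Big(33s-\frac{\Lambda\rho^{-\nu/2}}{68}\Big)\le-\kappa\,ps\rho^{-\nu/2}\le-\kappa\max\{p,m\}, \tag{7}
$$

where $\kappa=\Lambda\eta^2/136$.

**Reaching the level $\rho$.** We start from $p_1=1/2$. Let $\tau$ be the first round with $p_t\notin[\rho,3/4]$. By (7),

$$
\rho\,\mathbb P(\tau>t)\le\mathbb E[p_t\mathbb 1\{\tau>t\}]\le(1-\kappa)^{t-1}.
$$

Thus $\mathbb P(\tau>T/2)=o(1)$ when $K$ is large enough. The stopped process is a nonnegative supermartingale, so it exceeds $3/4$ with probability at most $2/3$. Consequently, the event $G=\{\tau\le T/2,\ p_\tau<\rho\}$ has probability at least $1/4$.

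**Staying below $\rho$.** Condition on $G$. Let $\sigma$ be the first round after $\tau$ with $p_t>3/4$, or $T+1$ if there is none. Let $N$ count the rounds $t\in[\tau,\sigma)$ with $p_t\ge\rho$. Summing the drift bounds from $\tau$ to $\sigma-1$ gives

$$
\mathbb E[p_\sigma\mid G]+\kappa m\,\mathbb E[N\mid G]\le\rho+33\eta^2mT=O(m).
$$

Hence $\mathbb P(\sigma\le T\mid G)=O(m)=o(1)$ and $\mathbb E[N\mid G]=O(1/\kappa)=o(T)$.

Given $G$, the expected number of rounds with $p_t<\rho$ is therefore at least $(1/2-o(1))T$. Each such round costs at least $1/4$, so the regret is $\Omega(T)$.

**Reducing the learning cost.** Before the first round, let the environment select this instance with probability $1/(\rho T)$. Otherwise it sets all losses to $1/4$. Then $D_1\le1$, and

$$
\mathbb E[R_T]=\Omega(1/\rho)=\Omega\big(T^{1/(1+\nu)}/\log^2T\big).\qquad∎
$$

### Proof of Theorem 5

Take $i=1$, $\ \rho=16\eta\log T$, and $\delta=(\rho T)^{-1/2}$. Base 1 always has loss $1/2$. Base 2 has loss $3/4$ if $p_t\le\rho$, and $1/4$ otherwise. The benchmark is $\mu_t^*=\frac12-\delta\mathbb 1\{p_t\le\rho\}$. Then $D_1\le T\rho\delta^2=1$.

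**Confining the probability.** Write $p_t=1/(1+e^{x_t})$ and $x^*=\log(1/\rho-1)$. Thus $x_1=0$, and $p_t\le\rho$ exactly when $x_t\ge x^*$. Let $\sigma$ be the first round with $x_t\notin[-1,x^*+1]$, or $T+1$ if there is none.

Before $\sigma$ we have $p_t\ge\rho/e$ and $1-p_t\ge1/4$. For large $T$, the increment $x_{t+1}-x_t=\eta(\hat\ell_{t,1}-\hat\ell_{t,2})$ then has absolute value at most $2\eta/\rho\le1/2$ and second moment at most $\eta^2/\rho$. Its mean is $-\eta/4$ when $x_t\ge x^*$, and $\eta/4$ otherwise.

Let $\lambda=\rho/(4\eta)=4\log T$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we find that before $\sigma$:

- $e^{\lambda x_t}$ is a supermartingale while $x_t\ge x^*$;
- $e^{-\lambda x_t}$ is a supermartingale while $x_t<x^*$.

Each excursion above $x^*$ starts at most at $x^*+1/2$, and each excursion below $x^*$ starts at a nonnegative value. By the maximal inequality, an excursion leaves $[-1,x^*+1]$ with probability at most $e^{-\lambda/2}=T^{-2}$. There are at most $T$ excursions, so $\mathbb P(\sigma\le T)\le1/T$.

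**Bounding the regret.** Let $N$ count the rounds $t<\sigma$ with $p_t\le\rho$. Summing the mean increments gives

$$
\frac\eta4\,\mathbb E[\sigma-1-2N]=\mathbb E[x_\sigma]\le x^*+2 .
$$

Since $\mathbb E[\sigma-1]\ge T-1$, we get $\mathbb E[N]\ge T/3$ for large $T$.

By Lemma 2, $\mathbb E_t[y_{t+1}-y_t]\ge\eta(\mu_{t,1}-\bar\mu_t)$. Also $y_\sigma=\log(1+e^{x_\sigma})=O(\log T)$. Therefore

$$
\mathbb E\sum_{t<\sigma}(\mu_{t,1}-\bar\mu_t)\le O(\sqrt T\log T).
$$

The rounds from $\sigma$ onward contribute at least $-1$ to the expected regret. Altogether,

$$
\mathbb E[R_T]\ge\frac{\delta T}3-O(\sqrt T\log T)=\Omega\big(T^{3/4}/\sqrt{\log T}\big).\qquad∎
$$

## E Supporting lemmas

The first lemma collects standard facts about Exp3. It does not require (1).

**Lemma 2.** *For every $t\in[T]$, we have $y_t+J_t-z_t\ge0$ and*

$$
y_{t+1}\le y_t+J_t-z_t+b_t,\qquad0\le z_t\le\eta_t\ell_t,\qquad\mathbb E_t[z_t]\ge\eta_t\bar\mu_t-\frac{n\eta_t^2}2. \tag{8}
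$$

*The first inequality in (8) is an equality when $\eta_{t+1}=\eta_t$. Moreover, $\mathrm{Exp3}(\eta)$ satisfies*

$$
\mathbb E[R_T]\le\mathbb E\sum_{t=1}^Tg_{t,i}+\frac{\log n}\eta+\frac{\eta nT}2. \tag{9}
$$

*Proof.* The numbers $P_j^+=P_{t,j}e^{-\eta_t\hat\ell_{t,j}+z_t}$ form a probability vector. Thus $y_t+J_t-z_t=\log(1/P_i^+)\ge0$.

With $\lambda=\eta_{t+1}/\eta_t\le1$, we have $P_{t+1,j}\propto\pi_j^{1-\lambda}(P_j^+)^\lambda$. The normalizing sum is at most one by Hölder's inequality. Hence

$$
y_{t+1}\le b_t+\lambda\log(1/P_i^+)\le b_t+\log(1/P_i^+),
$$

with equality throughout if $\lambda=1$.

Nonnegativity of the estimates gives $z_t\ge0$. Jensen's inequality gives $z_t\le\eta_t\sum_jP_{t,j}\hat\ell_{t,j}=\eta_t\ell_t$. From $-\log x\ge1-x$ and $1-e^{-v}\ge v-v^2/2$ for $v\ge0$, we get

$$
z_t\ge\eta_t\ell_t-\frac{\eta_t^2}{2P_{t,I_t}} .
$$

Since $\mathbb E_t[1/P_{t,I_t}]=n$, this proves (8).

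For (9), sum (8) over $t$ and use $\mathbb E_t[J_t]=\eta\mu_{t,i}$, $\ y_1=\log n$, and $y_{T+1}\ge0$. ∎

**Lemma 3.** *Assume (1).*

*(a) If $p_t\ge\gamma_t$, then*

$$
\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\eta_t\Big(\frac{r_t}8-g_{t,i}+\frac{\gamma_t}{50p_t}\Big)-n\eta_t^2-b_t .
$$

*(b) If $p_t<\gamma_t$, then*

$$
\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\frac{\eta_t}8e^{-y_t/L}-n\eta_t^2-b_t .
$$

*Proof.* We drop the index $t$ where no confusion can arise, and write $\mu=\mu_{t,i}$ and $g=g_{t,i}$. Let $u=1-e^{-J/L}\in[0,1]$.

The map $y\mapsto Le^{-y/L}$ is decreasing and 1-Lipschitz on $[0,\infty)$. By Lemma 2,

$$
\Phi_{t+1}\ge\Phi_te^{z/L}(1-u)-b_t\ge\Phi_t\Big(1+\frac zL\Big)(1-u)-b_t .
$$

Since $z\le\eta$, it follows that

$$
\Phi_{t+1}-\Phi_t\ge e^{-y/L}(z-Lu-\eta u)-b_t. \tag{10}
$$

From $u\le J/L$ we get $\mathbb E_t[\eta u]\le\eta^2/L\le\eta^2/2$.

The term $Lu$ requires a sharper bound. Note that $u=0$ unless $I_t=i$. For $s\ge0$ we have $1-e^{-s}\le s/(1+s/2)$, which is equivalent to $\tanh(s/2)\le s/2$. Jensen's inequality and the identity $\eta/L=16\gamma$ now give

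$$
\mathbb E_t[Lu]\le Lp\big(1-e^{-\eta\mu/(Lp)}\big)\le\frac{\eta\mu p}{p+8\gamma\mu}.
$$

Substituting these bounds and (8) into (10),

$$
\mathbb E_t[\Phi_{t+1}-\Phi_t]\ge\eta e^{-y/L}\Big(\bar\mu-\frac{\mu p}{p+8\gamma\mu}\Big)-n\eta^2-b_t. \tag{11}
$$

(a) The expression in parentheses in (11) equals

$$
r-g+\frac{8\gamma\mu^2}{p+8\gamma\mu}.
$$

The last fraction increases with $\mu$. Since $\mu\ge1/4$ and $p\ge\gamma$, it is at least $\frac{\gamma/2}{p+2\gamma}\ge\frac\gamma{6p}$. By (5), $e^{-2}\le e^{-y/L}\le1$. The claim follows because $r,g\ge0$, $\ e^2<8$, and $6e^2<50$.

(b) Here $\frac{\mu p}{p+8\gamma\mu}\le\frac p{8\gamma}\le\frac18$, while $\bar\mu\ge\frac14$. So the expression in parentheses is at least $1/8$. ∎

**Lemma 4.** *Assume (1).*

*(a) In every round, $\mathbb E_t[H_{t+1}-H_t]\le\eta_t+b_t$.*

*(b) If $p_t\ge\gamma_t$, then $\mathbb E_t[H_{t+1}-H_t]\le16\eta_t\gamma_t/p_t+b_t$.*

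*(c) If $y_t>4L$, then $\mathbb E_t[H_{t+1}-H_t]\le-\eta_t/8+n\eta_t^2/2+b_t$.*

*Proof.* (a) Lemma 2 and $M_{t+1}\le M_t$ give $H_{t+1}\le H_t+J_t+b_t$. Also $\mathbb E_t[J_t]=\eta_t\mu_{t,i}\le\eta_t$.

(b) If $p_t<16\gamma_t$, the claim follows from (a). Otherwise $p_t\ge\eta_t/L$, so $J_t\le L$. Then (5) and Lemma 2 give $y_{t+1}\le3L+b_t$, and hence $H_{t+1}\le b_t$.

(c) Since $z_t\le\eta_t$, we have $M_{t+1}\le M_t-z_t$.

Suppose first that $I_t\ne i$. Then $J_t=0$ and $y_t-3L-z_t>L-2>0$, so

$$
(y_{t+1}-3L)_+\le(y_t-3L)-z_t+b_t .
$$

Both arguments of the minimum defining $H_t$ thus decrease by at least $z_t-b_t$. This gives $H_{t+1}\le H_t-z_t+b_t$.

If instead $I_t=i$, then $H_{t+1}\le M_t-z_t\le T\eta_t-z_t$. In both cases,

$$
H_{t+1}-H_t\le-z_t+b_t+T\eta_t\mathbb 1\{I_t=i\}.
$$

Take expectations, using (8), $\ \bar\mu_t\ge1/4$, and $p_t\le e^{-L}\le1/(8T)$:

$$
\mathbb E_t[H_{t+1}-H_t]\le-\frac{\eta_t}4+\frac{n\eta_t^2}2+b_t+\frac{\eta_t}8 .\qquad∎
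$$

**Lemma 5** ([1, Lemma 11]). *Let $A_1,\dots,A_T\in\mathbb R^d$ have Euclidean norm at most one, and let $V_t=I+\sum_{s\le t}A_sA_s^\top$. Then*

$$
\sum_{t=1}^T\|A_t\|_{V_{t-1}^{-1}}^2\le2d\log\Big(1+\frac Td\Big).
$$
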